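# The Limits of Adaptation in Heteroscedastic Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent normal errors, the slope function in functional linear regression can be estimated at the minimax rate without knowledge of its smoothness. We determine how far this remains true when the errors have conditional mean zero and a variance that depends on the predictor. The eigenvalues are assumed to decay polynomially, the standardized principal component scores to be bounded in $L_r$ with $r\ge4$, and the conditional standard deviation of the error to be bounded in $L_q$ with $q\ge2$. There is a sharp threshold at $1/q+1/r=1/2$. Below it, a fully data-driven estimator attains the classical rate under integrated squared error. At the threshold the minimax rate is unchanged, but adaptation costs a logarithmic factor, which we determine exactly when $q$ and the noise bound are known. Above it the minimax exponent is smaller and adaptation has a corresponding logarithmic cost, while adapting to $q$ as well costs a power of the sample size.

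**Keywords:** Adaptive estimation; Block thresholding; Constrained risk inequality; Functional data analysis; Heteroscedasticity; Minimax lower bound; Principal components analysis; Slope function.

**AMS Subject Classification:** Primary 62J05; secondary 62G20.

## 1 Introduction

Regression of a scalar response on a curve is a basic problem in functional data analysis. In the functional linear model one observes $n$ independent copies of a pair $(X,Y)$ satisfying

$$Y=a+\int_0^1X(t)b(t)\,dt+Z,\qquad \mathbb E(Z\mid X)=0. \tag{1}$$

An estimator $\hat b$ of the slope function is judged by $\mathbb E\|\hat b-b\|^2$, where $\|\cdot\|$ is the norm of $H=L_2([0,1])$.

Suppose that the eigenvalues of the covariance operator decay like $j^{-\alpha}$ and that the coefficients of $b$ in its eigenbasis decay like $j^{-\beta}$. For errors independent of $X$, Hall and Horowitz (2007) obtained the minimax rate

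$$n^{-\rho_0},\qquad \rho_0=\frac{2\beta-1}{\alpha+2\beta}.$$

Cai and Zhou (2008) proposed a block thresholding estimator for attaining this rate simultaneously for all $2<\alpha<\beta$. They assume independent normal errors, scores with moments of all orders, and well separated eigenvalues. For term-by-term thresholding they give the weaker bound $(\log n/n)^{\rho_0}$, so the purpose of the blocks is to remove the logarithm. Comte and Johannes (2012) established adaptive rates for general weight sequences, again with errors independent of $X$, and Cai and Li (2026) studied adaptation for discretely observed curves. These results agree with the white noise theory of mildly ill-posed inverse problems, in which adaptation under a global loss is free. See Cavalier and Tsybakov (2002) and, for the link between the two models, Meister (2011).

Less is known when the size of the error depends on the predictor. Delaigle, Hall and Apanasovich (2009) considered weighted least squares for prediction in the heteroscedastic functional model. In nonparametric and kernel regression, Kuchibhotla and Patra (2022) and Mollenhauer et al. (2025) obtained optimal rates for heavy-tailed errors whose conditional variance is uniformly bounded. Han and Wellner (2019) showed that dependence between errors and covariates can slow down the least squares estimator. These results do not say whether some other estimator could remain adaptive.

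In this paper we find the point at which free adaptation ends. Suppose that the standardized scores are bounded in $L_r$, $4\le r\le\infty$, and that the conditional standard deviation of $Z$ has $L_q$ norm at most $\sigma$, $2\le q\le\infty$. Put

$$\kappa=\frac{1/q}{1/2-1/r},\qquad \gamma=\max(1,\kappa),\qquad \rho=\frac{2\beta-1}{\alpha+2\beta-1+\gamma}. \tag{2}$$

For all $\alpha>1$ and $\beta>1/2$, with no condition on eigenvalue spacing, we prove the following.

| Regime | Minimax rate | Optimal adaptive rate |
|---|---|---|
| $1/q+1/r<1/2$ | $n^{-\rho_0}$ | $n^{-\rho_0}$, with no parameter known |
| $1/q+1/r=1/2$ | $n^{-\rho_0}$ | $(\log n/n)^{\rho_0}$, with $q,\sigma$ known |
| $1/q+1/r>1/2$ | $n^{-\rho}$, where $\rho<\rho_0$ | $(\log n/n)^{\rho}$, with $q,\sigma$ known |

The second row includes the familiar assumption of fourth moments for both the scores and the errors. It also includes bounded scores with errors of finite variance. In these cases no method can remove the logarithm that block thresholding was designed to remove.

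In the third row we prove a further obstruction. An estimator that is rate optimal for all $\beta>1/2$ under independent normal errors has no uniform polynomial rate under heteroscedastic errors, even when $b=0$.

Logarithmic costs of adaptation are well known for estimation at a point (Lepski, 1990; Brown and Low, 1996) and for severely ill-posed problems (Tsybakov, 2000). Kotekal and Gao (2023) showed that strong correlation can prevent adaptation to sparsity in a Gaussian sequence model. Here the loss is global and the problem is only mildly ill-posed. The cost arises because principal component scores, although uncorrelated, need not be independent. We construct scores for which one linear combination of a long block vanishes except on a rare event. If the error variance is large on that event, this single direction carries at least as much noise as the rest of the block, and pooling coefficients no longer averages the noise out.

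Section 2 constructs the estimators which show that our lower bounds are sharp. Section 3 states the results, and Section 4 contains the proofs.

## 2 Methodology

Since the noise energy in a block of coefficients need not concentrate, we pool across subsamples instead. We fit a trimmed principal components regression on each subsample, combine the fits by a median, and then select the dimension.

### 2.1 Spectral decomposition and trimming

Let $K$ be the covariance operator of $X$, with eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $\{\phi_j\}$. Write

$$X-\mathbb EX=\sum_j\theta_j^{1/2}\xi_j\phi_j,\qquad b=\sum_jb_j\phi_j,\qquad s(X)^2=\mathbb E(Z^2\mid X).$$

We first replace the data by the $\lfloor n/2\rfloor$ differences $2^{-1/2}(X_{2i}-X_{2i-1},\,Y_{2i}-Y_{2i-1})$. These satisfy (1) with $a=0$, $\mathbb EX=0$, and the same $K$ and $b$.

Consider a group of $N$ differences, again denoted by $(X_i,Y_i)$. Let $(\hat\theta_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=N^{-1}\sum_iX_i\otimes X_i$. For $m$ with $\hat\theta_m>0$, define the standardized score vectors and their leverages by

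$$x_i=\big(\hat\theta_j^{-1/2}\langle X_i,\hat\phi_j\rangle\big)_{j\le m}\in\mathbb R^m,\qquad \ell_i=|x_i|^2.$$

Set

$$\tau_m=\min\Big\{t\ge0:\frac1N\sum_i\ell_i1\{\ell_i>t\}\le\frac12\Big\},\qquad \mathcal I=\{i:\ell_i\le\tau_m\},\qquad S=\frac1N\sum_{i\in\mathcal I}x_ix_i^\top .$$

Since $N^{-1}\sum_ix_ix_i^\top=I$ and the discarded part has trace at most $1/2$, we have $S\ge I/2$. The trimmed estimator is

$$\tilde b_m=\Phi S^{-1}\frac1N\sum_{i\in\mathcal I}x_iY_i,\qquad\text{where } \Phi d=\sum_{j\le m}\hat\theta_j^{-1/2}d_j\hat\phi_j. \tag{3}$$

Limiting the influence of high leverage points is a classical device; see Krasker and Welsch (1982).

With this estimator we associate one of two noise levels,

$$u_m^{A}=\frac{m}{n\hat\theta_m}\qquad\text{or}\qquad u_m^{B}=\frac{4\sigma^2\tau_m^{2/q}}{N\hat\theta_m}. \tag{4}$$

If $\hat\theta_m=0$, put $\tilde b_m=0$ and $u_m=\infty$.

### 2.2 An adaptive procedure

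Let $k$ be the smallest odd integer with $k\ge1200\log n$. Let $N=\lfloor n/(4k)\rfloor$ and $m_n=\lfloor\sqrt N/\log n\rfloor$. If $m_n=0$, set $\hat b=0$. Otherwise proceed in four steps.

1. Form $2k$ disjoint groups of $N$ differences. For each group $g$ and each $1\le m\le m_n$, compute $\tilde b_{g,m}$ and $u_{g,m}$ from (3) and (4).

2. Let $\hat b_m$ be the minimizer of smallest norm of the continuous, convex and coercive function
$$D_m(z)=\sup_{\|f\|\le1}\ \operatorname*{median}_{1\le g\le k}\ \langle\tilde b_{g,m}-z,f\rangle,\qquad z\in H.$$

3. Let $\hat e_m$ be the $\lceil0.95k\rceil$-th smallest of the numbers
$$e_{g,m}=\max\big\{k^{-1/2}\|\tilde b_{g,m}-\tilde b_{k+g,m}\|,\ u_{g,m}^{1/2}\big\},\qquad 1\le g\le k.$$

4. Let $\hat m$ be the smallest minimizer of
$$\Psi(m)=\max_{m\le m'\le m_n}\big(\|\hat b_{m'}-\hat b_m\|-300\hat e_{m'}\big)_++300\hat e_m .$$
The final estimator is the projection of $\hat b_{\hat m}$ onto the ball $\{\|z\|\le\sqrt n\}$.

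We write $\hat b^A$ or $\hat b^B$ according to the choice in (4). The estimator $\hat b^A$ uses only the data, while $\hat b^B$ also uses $q$ and $\sigma$.

**Remark 1** *Step 2 is a form of the multivariate median of Lugosi and Mendelson (2019). Medians of regression fits from subsamples were used by Minsker (2015) and Hsu and Sabato (2016). Step 4 follows Goldenshluger and Lepski (2011) and Comte and Johannes (2012). We have not tried to optimize the constants or the computational cost.*

## 3 Theoretical properties

For a real random variable $W$, let $\|W\|_r$ denote its $L_r$ norm. Fix $M_0,M_2\ge2$ and $M_1,\sigma>0$. Throughout,

$$\alpha>1,\qquad\beta>1/2,\qquad 2\le q\le\infty,\qquad4\le r\le\infty .$$

Let $\mathcal F_{q,r}(\alpha,\beta)$ be the set of distributions of $(X,Y)$ which satisfy (1) and

$$M_0^{-1}j^{-\alpha}\le\theta_j\le M_0j^{-\alpha}\quad\text{for all }j, \tag{5}$$

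$$\sum_{j\ge m}b_j^2\le M_1^2m^{1-2\beta}\quad\text{for all }m\ge1, \tag{6}$$

$$\sup_j\|\xi_j\|_r\le M_2,\qquad\|s(X)\|_q\le\sigma. \tag{7}$$

For a suitable $M_1$, condition (6) covers both the hyperrectangles and the ellipsoids of Cai and Zhou (2008). The second part of (7) holds whenever $\|Z\|_q\le\sigma$. Independent errors with variance at most $\sigma^2$ satisfy it with $q=\infty$. Note that $\kappa-1$ has the same sign as $1/q+1/r-1/2$.

Two subclasses will be needed. Let $\mathcal F^0_{q,r}(\alpha)$ consist of the members of $\mathcal F_{q,r}(\alpha,\beta)$ with $b=0$. Let $\mathcal G_r(\alpha,\beta)$ consist of those for which $Z$ is $N(0,\sigma_0^2)$ and independent of $X$, where $\sigma_0=\sigma/2$. Constants may depend on the parameters of the class, but not on $n$.

**Theorem 1** *With $\rho$ as in (2),*
$$\inf_{\hat b}\sup_{\mathcal F_{q,r}(\alpha,\beta)}\mathbb E\|\hat b-b\|^2\asymp n^{-\rho}.$$
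*The minimax risk over $\mathcal G_r(\alpha,\beta)$ is of order $n^{-\rho_0}$.*

The next result describes what can be achieved without knowing $\alpha$ and $\beta$.

**Theorem 2** *(i) If $1/q+1/r<1/2$, then*
$$\sup_{\mathcal F_{q,r}(\alpha,\beta)}\mathbb E\|\hat b^A-b\|^2\le Cn^{-\rho_0}.$$
*(ii) If $1/q+1/r\ge1/2$, then*
$$\sup_{\mathcal F_{q,r}(\alpha,\beta)}\mathbb E\|\hat b^B-b\|^2\le C\Big(\frac{\log n}{n}\Big)^{\rho}.$$

The logarithm in part (ii) cannot be avoided. Even an improvement at the single slope $b=0$ has to be paid for.

**Theorem 3** *Suppose that $1/q+1/r\ge1/2$.*

*(i) There are positive constants $c,A_0,n_0$ such that, for $n\ge n_0$, $A_0\le A\le n$ and every estimator $\hat b$,*
$$\sup_{\mathcal F^0_{q,r}(\alpha)}\mathbb E\|\hat b\|^2\le\frac{n^{-\rho}}{A}\quad\Longrightarrow\quad\sup_{\mathcal F_{q,r}(\alpha,\beta)}\mathbb E\|\hat b-b\|^2\ge c\Big(\frac{\log A}{n}\Big)^{\rho}.$$

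*(ii) For each $0<\chi<1$ there is a single distribution of $(X,Z)$, not depending on $n$ and satisfying (5), (7) and $\mathbb E(Z\mid X)=0$, with the following property. If the risk of $\hat b$ at $b=0$ is $O(n^{-\rho-\varepsilon})$ for some $\varepsilon>0$, then for some $c>0$*
$$\sup_{b\text{ satisfying }(6)}\mathbb E\|\hat b-b\|^2\ge c\Big(\frac{(\log n)^\chi}{n}\Big)^{\rho}$$
*for infinitely many $n$. If $\chi<1-2/q$, this holds for all large $n$.*

*Both parts remain true if the errors are required to be conditionally normal with $\|Z\|_q\le\sigma$, and the estimator is allowed to know the distribution of $(X,Z)$.*

The exponent $\rho$ is strictly increasing in $\beta$. Suppose that an estimator is within a factor $n^{o(1)}$ of the minimax risk for just one $\beta'>\beta$. It then satisfies the hypothesis of part (i) with $A$ a positive power of $n$, so its maximum risk at smoothness $\beta$ is at least $c(\log n/n)^\rho$. In this sense the rate in Theorem 2(ii) is the optimal adaptive rate.

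Above the threshold, knowledge of the degree of heteroscedasticity becomes essential.

**Theorem 4** *If $1/q+1/r>1/2$, then*
$$\inf_{\hat b}\ \sup_{\mathcal G_r(\alpha,\beta)\,\cup\,\mathcal F^0_{q,r}(\alpha)}\mathbb E\|\hat b-b\|^2\asymp n^{-\rho}.$$
*Consequently, if an estimator has maximum risk at most $n^{-\rho_0+o(1)}$ over $\mathcal G_r(\alpha,\beta)$ for every $\beta>1/2$, then for every $\varepsilon>0$*
$$n^{\varepsilon}\sup_{\mathcal F^0_{q,r}(\alpha)}\mathbb E\|\hat b\|^2\to\infty .$$

The two classes in this union have minimax risks of order $n^{-\rho_0}$ and zero. Their union is polynomially harder than either, and is as hard as the whole of $\mathcal F_{q,r}(\alpha,\beta)$. In particular, for $\beta'>\beta$, every estimator misses the minimax rate by a power of $n$ on at least one of $\mathcal F_{\infty,r}(\alpha,\beta)$ and $\mathcal F_{q,r}(\alpha,\beta')$.

**Remark 2** *The lower bounds do not exploit the absence of a spacing condition. All our examples have $\theta_j=j^{-\alpha}$, hence $\theta_j-\theta_{j+1}\ge j^{-\alpha-1}/2$, and $|b_j|\le M_1j^{-\beta}$. The eigenbasis is arbitrary and may be known. If $r=\infty$, $\alpha>2$ and the cosine basis is used, the curves are uniformly bounded and uniformly Hölder continuous. They then meet all the assumptions on $X$ in Cai and Zhou (2008), with suitable constants. Under those assumptions, therefore, the rate $n^{-\rho_0}$ is adaptively attainable for every $q>2$, but not for $q=2$.*

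**Remark 3** *At the threshold, the examples for Theorem 3 satisfy $\sigma_0^2\le\mathbb E(Z^2\xi_j^2)\le4\sigma^2$ for all $j$, by Hölder's inequality. Each coefficient thus has noise of the usual order, and the cost comes from correlation within blocks. The examples use dependent scores, which the moment conditions of Hall and Horowitz (2007) and Cai and Zhou (2008) permit. We do not claim these lower bounds for Gaussian predictors. The example for Theorem 4 bounds $\|s(X)\|_q$ and not $\|Z\|_q$; the two agree when $q=2$.*

## 4 Proofs

We state four lemmas, deduce the theorems from them, and prove the lemmas in Section 4.6. The letters $c$ and $C$ denote positive constants whose values may change. Put

$$\eta=\frac r{r-2}\in[1,2],\qquad \mu=\alpha+2\beta-1+\gamma>2,$$

with $\eta=1$ if $r=\infty$. Then $\kappa=2\eta/q$ and $\rho=(2\beta-1)/\mu$.

### 4.1 Technical lemmas

The first lemma supplies the predictor used in all the lower bounds.

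**Lemma 1** *There is a centered $X$ with $\theta_j=j^{-\alpha}$ and $\sup_j\|\xi_j\|_r\le2$ that has the following property. For each integer $\nu\ge1$, put $m=2^\nu$ and $\delta=m^{-\eta}$. There are a function $J_\nu$ of $X$, equal to $\pm1$ with probability $\delta/2$ each and to $0$ otherwise, and a slope $h_\nu$ satisfying (6), such that*

$$\langle X,h_\nu\rangle=t\delta^{-1/2}J_\nu,\qquad t^2=c_0m^{1-\alpha-2\beta},\qquad\|h_\nu\|^2\ge c_0m^{1-2\beta}, \tag{8}$$

*where $c_0=2^{-\alpha-2\beta}M_1^2$.*

The next two lemmas concern one group of $N$ differences. Differencing preserves (7) with $M_2$ replaced by $\sqrt2M_2$. For the errors, this holds because the new conditional variance is a conditional expectation of $\{s(X_1)^2+s(X_2)^2\}/2$.

Let $\mathbf X=(X_1,\dots,X_N)$, and let $\hat Q_m$ be the projection onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_m$. Let $p=q/(q-2)$ be the exponent conjugate to $q/2$, and put

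$$\bar s=\Big(\frac1N\sum_is(X_i)^q\Big)^{1/q},\qquad\Lambda=\Big(\frac1N\sum_{i\in\mathcal I}\ell_i^p\Big)^{1/p},$$

with maxima in the case of an infinite exponent. Note that $\mathbb E\bar s^2\le\|\bar s^2\|_{q/2}\le\sigma^2$.

**Lemma 2** *On $\{\hat\theta_m>0\}$, let $\zeta_m=\Phi S^{-1}N^{-1}\sum_{i\in\mathcal I}x_iZ_i$. Then*
$$\|\tilde b_m-b-\zeta_m\|^2\le3\|\hat Q_mb\|^2,$$
*and, for $\|f\|\le1$,*
$$\mathbb E(\|\zeta_m\|^2\mid\mathbf X)\le\frac{4\bar s^2\Lambda}{N\hat\theta_m},\qquad\mathbb E(\langle\zeta_m,f\rangle^2\mid\mathbf X)\le\frac{4\bar s^2\tau_m^{2/q}}{N\hat\theta_m}.$$

**Lemma 3** *For each $1\le m\le\sqrt N$ there is an event $\Omega_m$, determined by $\mathbf X$, with $\mathbb P(\Omega_m^c)\le Cm^2/N$. On this event $\theta_m/2\le\hat\theta_m\le3\theta_m/2$ and $\tau_m\le Cm^\eta$. Moreover,*

$$\mathbb E\,1_{\Omega_m}\|\hat Q_mb\|^2\le C(m^{1-2\beta}+N^{-1}), \tag{9}$$

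$$\mathbb E\,1_{\Omega_m}\|\tilde b_m-b\|^2\le C(m^{1-2\beta}+m^{\alpha+\gamma}/N). \tag{10}$$

The last lemma is the counting argument of Lugosi and Mendelson (2019), in the form that we need.

**Lemma 4** *Let $V_1,\dots,V_k$ be independent copies of a random element $V$ of $H$. Suppose that, for some $v>0$, $\mathbb E\|V\|^2\le kv^2$ and $\mathbb E\langle V,f\rangle^2\le v^2$ whenever $\|f\|\le1$. Then, with probability at least $1-e^{-k/50}$,*
$$\sup_{\|f\|\le1}\#\{g:\langle V_g,f\rangle\ge50v\}\le k/5.$$

### 4.2 Proof of Theorem 1

For the upper bound, use a single group of $N=\lfloor n/2\rfloor$ differences and take $m=\lceil n^{1/\mu}\rceil$. Since $\mu>2$, we have $m\le\sqrt N$ for large $n$. Project $\tilde b_m$ onto the ball of radius $M_1$, which contains $b$. By Lemma 3 and $\alpha+\gamma>2$, the risk is at most

$$C(m^{1-2\beta}+m^{\alpha+\gamma}/N)+4M_1^2\,\mathbb P(\Omega_m^c)\le Cn^{-\rho}.$$

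The case $q=\infty$ gives the upper bound for $\mathcal G_r(\alpha,\beta)$.

The lower bound for $\mathcal G_r(\alpha,\beta)$ is the usual one. Take $X$ from Lemma 1 and $m=\lceil n^{1/(\alpha+2\beta)}\rceil$, and consider the $2^m$ slopes $M_1(2m)^{-\beta}\sum_{m<j\le2m}\pm\phi_j$. They satisfy (6). If two of them differ in one sign, the Kullback–Leibler divergence between the corresponding samples is at most $2nM_1^2(2m)^{-2\beta}m^{-\alpha}/\sigma_0^2\le C$. When these divergences are bounded, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant times the squared diameter of the hypercube. This gives $cm^{1-2\beta}\ge cn^{-\rho_0}$.

The same lower bound applies to $\mathcal F_{q,r}(\alpha,\beta)$, which settles the case $\kappa\le1$. For $\kappa>1$ the lower bound $cn^{-\rho}$ is proved in Section 4.5. ∎

### 4.3 Proof of Theorem 2

The loss never exceeds $(\sqrt n+M_1)^2$, so we may assume that $n$ is large. Put

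$$m_*=\lceil n^{1/\mu}\rceil\ \text{ in case (i)},\qquad m_*=\lceil(n/\log n)^{1/\mu}\rceil\ \text{ in case (ii)}.$$

Then $m_*\le m_n$, and $\mathbb P(\Omega_m^c)\le C/\log^2n\le0.001$ for all $m\le m_n$. Let $R=C_*m_*^{1-2\beta}$, which has the order of the asserted bound.

Since $Nk\asymp n$, both $1/N$ and $m_*^{\alpha+\gamma}/(Nk)$ are $O(m_*^{1-2\beta})$. On $\Omega_{m_*}$ the same is true of $u_{m_*}$, because $u^A_{m_*}\le Cm_*^{\alpha+1}/n$ and $u^B_{m_*}\le Cm_*^{\alpha+\kappa}/N$. By (9), (10) and Markov's inequality, we can choose $C_*$ so that

$$\mathbb P(3\|\hat Q_{m_*}b\|^2\le R)\ge0.99,\qquad\mathbb P(e_{1,m_*}\le\sqrt R)\ge0.99. \tag{11}$$

For $m_*\le m\le m_n$ and $\|f\|\le1$ we also have

$$\mathbb E(\langle\zeta_m,f\rangle^2\mid\mathbf X)\le(\bar s^2/\sigma^2)\,u_m\quad\text{on }\Omega_m. \tag{12}$$

In case (ii) this is Lemma 2. In case (i) it follows from Lemma 2 and

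$$4\sigma^2\tau_m^{2/q}/N\le Cm^\kappa(\log n)/n\le m/n,$$

which holds because $\kappa<1$ and $m\ge n^{1/\mu}$.

*The error at a fixed dimension.* Fix $m_*\le m\le m_n$ and let

$$e_m=\inf\{x:\mathbb P(e_{1,m}\le x)\ge0.9\}<\infty .$$

Write $W=\tilde b_{1,m}$. Since $\tilde b_{k+1,m}$ is independent of $W$, Fubini's theorem gives a nonrandom $z\in H$ with $\mathbb P(\|W-z\|\le\sqrt k\,e_m)\ge0.9$. For the first group define

$$E_1=\Omega_m\cap\{u_m\le e_m^2\},\qquad E=E_1\cap\{3\|\hat Q_{m_*}b\|^2\le R\}\cap\{\|W-z\|\le\sqrt k\,e_m\}.$$

Then $\mathbb P(E)\ge3/4$. Put $V=(W-b)1_E$ and $v_0=e_m+\sqrt R$.

The event $E_1$ is determined by $\mathbf X$, so (12) gives $\mathbb E\,1_{E_1}\langle\zeta_m,f\rangle^2\le e_m^2$. Since $\|\hat Q_mb\|\le\|\hat Q_{m_*}b\|$, Lemma 2 yields

$$\mathbb E\langle V,f\rangle^2\le v_0^2\qquad\text{for }\|f\|\le1 .$$

Take for $f$ a unit vector with $\langle z-b,f\rangle=\|z-b\|$. The event $\{|\langle V,f\rangle|\le2v_0\}$ has probability at least $3/4$, so it meets $E$. At a point of the intersection we obtain $\|z-b\|\le\sqrt k\,e_m+2v_0$. It follows that always

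$$\|V\|\le2\sqrt k\,e_m+2v_0\le3\sqrt k\,v_0 .$$

Lemma 4 therefore applies, with $v=3v_0$, to the copies of $V$ from groups $1,\dots,k$.

By Hoeffding's inequality, $E$ fails in fewer than $0.3k$ of these groups, except with probability $e^{-k/200}$. On this event and that of Lemma 4, for every $\|f\|\le1$ more than half of the numbers $\langle\tilde b_{g,m}-b,f\rangle$ are below $150v_0$. Thus $D_m(b)\le150v_0$.

Because $k$ is odd, the median changes sign with $f$, and hence $\|z_1-z_2\|\le D_m(z_1)+D_m(z_2)$ for all $z_1,z_2$. This gives $\|\hat b_m-b\|\le2D_m(b)\le300v_0$.

Finally, $\mathbb P(e_{1,m}<e_m)\le0.9$, so Hoeffding's inequality gives $\mathbb P(\hat e_m<e_m)\le e^{-k/200}$. Similarly, (11) gives $\mathbb P(\hat e_{m_*}>\sqrt R)\le e^{-k/400}$. Each exceptional probability above is at most $n^{-3}$. With probability at least $1-4n^{-2}$, therefore,

$$\hat e_{m_*}\le\sqrt R\quad\text{and}\quad\|\hat b_m-b\|\le300(\hat e_m+\sqrt R)\quad\text{for all }m_*\le m\le m_n. \tag{13}$$

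*The selected dimension.* On the event (13) we have $\|\hat b_{m_*}-b\|\le600\sqrt R$ and $\Psi(m_*)\le1200\sqrt R$. The definition of $\Psi$ gives $\|\hat b_m-\hat b_{m'}\|\le\Psi(m)+\Psi(m')$ for all $m,m'$. Hence

$$\|\hat b_{\hat m}-b\|\le2\Psi(m_*)+600\sqrt R\le3000\sqrt R .$$

For $n\ge M_1^2$ the final projection does not increase the loss, and it bounds the loss by $4n$. The risk is thus at most $CR+16/n\le CR$. ∎

### 4.4 Proof of Theorem 3

Here $\gamma=\kappa\ge1$, which forces $q\le4$. Take $X$ from Lemma 1 and $a=0$. For weights $w_\nu\ge0$ with $\sum_\nu w_\nu^{q/2}\le1$, define

$$s(X)^2=\sigma_0^2\max\Big\{1,\ \sup_\nu w_\nu2^{\nu\kappa}|J_\nu|\Big\},\qquad Z=s(X)Z_0,$$

where $Z_0$ is standard normal and independent of $X$. Since $\kappa q/2=\eta$,

$$\mathbb E\,s(X)^q\le\sigma_0^q\Big(1+\sum_\nu w_\nu^{q/2}2^{\nu\eta}2^{-\nu\eta}\Big)\le2\sigma_0^q .$$

Hence $\|s(X)\|_q\le\|Z\|_q\le2^{1/2}3^{1/4}\sigma_0\le\sigma$.

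Fix $\nu$ with $w_\nu>0$, and write $h=h_\nu$. Let $P_0$ and $P_h$ be the laws of the sample under the slopes $0$ and $h$. They correspond to the same distribution of $(X,Z)$. Put

$$y=\frac{t^2}{\sigma_0^2w_\nu m^\kappa}=\frac{c_0m^{-\mu}}{\sigma_0^2w_\nu}.$$

By (8), the ratio $\langle X,h\rangle^2/s(X)^2$ vanishes with probability $1-\delta$ and is otherwise at most $y/\delta$. If $y\le\delta$, then

$$\mathbb E_0\Big(\frac{dP_h}{dP_0}\Big)^2=\Big[\mathbb E\exp\frac{\langle X,h\rangle^2}{s(X)^2}\Big]^n\le\big[1+\delta(e^{y/\delta}-1)\big]^n\le e^{2ny}.$$

We now use the constrained risk argument of Lepski (1990) and Brown and Low (1996). Suppose that $\mathbb E_0\|\hat b\|^2\le n^{-\rho}/A$ and that

$$y\le\delta,\qquad ny\le\tfrac14\log A,\qquad\sqrt A\,\|h\|^2\ge16n^{-\rho}. \tag{14}$$

The Cauchy–Schwarz and Markov inequalities give

$$P_h(\|\hat b\|\ge\|h\|/2)^2\le\sqrt A\cdot\frac{4n^{-\rho}}{A\|h\|^2}\le\frac14 .$$

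Consequently

$$\mathbb E_h\|\hat b-h\|^2\ge\|h\|^2/8\ge c_0m^{1-2\beta}/8. \tag{15}$$

*Part (i).* Let $\nu\ge1$ be the smallest integer with $nc_02^{-\nu\mu}/\sigma_0^2\le\frac14\log A$. Set $w_\nu=1$ and all other weights equal to zero. Uniformly in $e\le A\le n$, we have $\nu\to\infty$ and $m^{-\mu}\asymp(\log A)/n$. Thus $y/\delta\le Cm^{2-\mu}\to0$ and $\|h\|^2\ge c(\log A/n)^\rho$. Conditions (14) hold once $A_0$ and $n_0$ are large enough, and (15) proves the claim.

*Part (ii).* Let $\mathcal L$ be the set of all positive integers if $\chi<1-2/q$, and the set of powers of two otherwise. Put $w_\nu=c_1\nu^{\chi-1}1\{\nu\in\mathcal L\}$. In both cases $\sum_\nu w_\nu^{q/2}\le1$ for a small enough $c_1>0$. This fixes the distribution of $(X,Z)$.

Take $A=n^{\varepsilon/2}$, so that $\mathbb E_0\|\hat b\|^2\le n^{-\rho}/A$ for large $n$. For every $\nu\ge1$ put

$$y_\nu=\frac{c_02^{-\nu\mu}\nu^{1-\chi}}{c_1\sigma_0^2},$$

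and let $\nu(n)$ be the smallest $\nu$ with $ny_\nu\le\frac14\log A$. The ratios $y_{\nu+1}/y_\nu$ lie in $[2^{-\mu},1/2]$. Hence $\nu(n)$ takes every sufficiently large integer value, and $y_{\nu(n)}\asymp(\log n)/n$. For $m=2^{\nu(n)}$ it follows that

$$\nu(n)\asymp\log n,\qquad m^{-\mu}\asymp(\log n)^\chi/n,\qquad y_{\nu(n)}/\delta\le Cm^{2-\mu}\log m\to0 .$$

Thus (14) holds for all large $n$ with $\nu(n)\in\mathcal L$, and (15) completes the proof. ∎

### 4.5 Proof of Theorem 4

The upper bound follows from the upper bound in Theorem 1. For the lower bound we cancel a regression function on an event too rare to be observed, a device that goes back to Bahadur and Savage (1956).

Take $X$ from Lemma 1, and let $\nu\ge1$ be the smallest integer for which $m=2^\nu$ satisfies

$$nt^2m^{-\kappa}=nc_0m^{-\mu}\le\sigma_0^2 .$$

Then $m\asymp n^{1/\mu}$, and $h=h_\nu$ satisfies $\|h\|^2\ge cn^{-\rho}$. Also $n\delta\ge n/m^2\to\infty$, so $\pi=1/(2n\delta)<1$ for large $n$.

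Let $B$ be Bernoulli$(\pi)$ and $Z_0$ standard normal, with $X,B,Z_0$ independent. Define

$$Y^{(1)}=\langle X,h\rangle+\sigma_0Z_0,\qquad Y^{(0)}=(1-B/\pi)\langle X,h\rangle+\sigma_0Z_0 .$$

The law of $(X,Y^{(1)})$ belongs to $\mathcal G_r(\alpha,\beta)$ and has slope $h$. On the other hand $\mathbb E(Y^{(0)}\mid X)=0$, so $(X,Y^{(0)})$ satisfies (1) with slope $0$. By (8), its conditional variance is

$$s(X)^2=\sigma_0^2+\frac{1-\pi}{\pi}\langle X,h\rangle^2\le\sigma_0^2+2nt^2|J_\nu| .$$

Since $\delta^{2/q}=m^{-\kappa}$,

$$\|s(X)\|_q^2\le\sigma_0^2+2nt^2m^{-\kappa}\le3\sigma_0^2\le\sigma^2 .$$

This law therefore belongs to $\mathcal F^0_{q,r}(\alpha)$.

The two responses differ only if $B=1$ and $J_\nu\ne0$. The laws $P_0$ and $P_1$ of the two samples are thus within total variation distance $n\pi\delta=1/2$. For every estimator,

$$P_0(\|\hat b\|\ge\|h\|/2)+P_1(\|\hat b-h\|\ge\|h\|/2)\ge1/2 .$$

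One of the two risks is consequently at least $\|h\|^2/16\ge cn^{-\rho}$.

For the last assertion, note that $\rho<\rho_0$. For each $\beta$ and all large $n$, the lower bound must then be attained on $\mathcal F^0_{q,r}(\alpha)$. This class does not depend on $\beta$, and $\rho\to0$ as $\beta\downarrow1/2$. ∎

### 4.6 Proof of auxiliary lemmas

#### 4.6.1 Proof of Lemma 1

Let $\xi_1$ and $\xi_2$ be symmetric random signs. For each $\nu\ge1$, let $J_\nu$ have the stated distribution. Let $(\omega_j)_{m<j\le2m}$ be uniformly distributed over the sign vectors whose entries sum to zero. Take all these variables and vectors independent, and set

$$\xi_j=(1-1/m)^{1/2}\omega_j+(m\delta)^{-1/2}J_\nu,\qquad m<j\le2m .$$

Distinct signs in one block have covariance $-1/(m-1)$. Hence the $\xi_j$ are centered and uncorrelated, with variance one. Moreover

$$\|\xi_j\|_r\le1+m^{-1/2}\delta^{1/r-1/2}=2 .$$

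Let $X=\sum_jj^{-\alpha/2}\xi_j\phi_j$ for any orthonormal basis $\{\phi_j\}$. Because the signs in each block sum to zero,

$$m^{-1/2}\sum_{m<j\le2m}\xi_j=\delta^{-1/2}J_\nu .$$

In particular, $J_\nu$ is a function of $X$. Define

$$h_\nu=tm^{-1/2}\sum_{m<j\le2m}j^{\alpha/2}\phi_j .$$

Then $\langle X,h_\nu\rangle=t\delta^{-1/2}J_\nu$ and $\|h_\nu\|^2\ge t^2m^\alpha$, which gives (8). The nonzero coefficients of $h_\nu$ are at most $M_1(2m)^{-\beta}$ and have indices at most $2m$. Their squares sum to at most $M_1^2(2m)^{1-2\beta}$, so (6) holds. ∎

#### 4.6.2 Proof of Lemma 2

Let $d_j=\hat\theta_j^{1/2}\langle b,\hat\phi_j\rangle$ for $j\le m$. Then $\Phi d=b-\hat Q_mb$ and $Y_i=x_i^\top d+\langle X_i,\hat Q_mb\rangle+Z_i$. Therefore

$$\tilde b_m-b-\zeta_m=-\hat Q_mb+\Phi S^{-1}\frac1N\sum_{i\in\mathcal I}x_i\langle X_i,\hat Q_mb\rangle .$$

The two terms on the right are orthogonal. By the Cauchy–Schwarz inequality,

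$$\Big|S^{-1/2}\frac1N\sum_{i\in\mathcal I}x_i\langle X_i,\hat Q_mb\rangle\Big|^2\le\frac1N\sum_i\langle X_i,\hat Q_mb\rangle^2\le\hat\theta_m\|\hat Q_mb\|^2 .$$

Since $\|\Phi\|^2=1/\hat\theta_m$ and $\|S^{-1}\|\le2$, the first claim follows.

Given $\mathbf X$, the $Z_i$ are independent and centered. Thus

$$\mathbb E(\|\zeta_m\|^2\mid\mathbf X)\le\frac4{N^2\hat\theta_m}\sum_{i\in\mathcal I}s(X_i)^2\ell_i,$$

and Hölder's inequality gives the second claim.

For the third, put $y_i=x_i^\top S^{-1}\Phi^*f$. Then $\max_{i\in\mathcal I}y_i^2\le4\tau_m/\hat\theta_m$ and $N^{-1}\sum_{i\in\mathcal I}y_i^2\le2/\hat\theta_m$. Hölder's inequality now gives

$$\mathbb E(\langle\zeta_m,f\rangle^2\mid\mathbf X)=\frac1{N^2}\sum_{i\in\mathcal I}s(X_i)^2y_i^2\le\frac{\bar s^2}N\Big(\frac{4\tau_m}{\hat\theta_m}\Big)^{1-1/p}\Big(\frac2{\hat\theta_m}\Big)^{1/p}.$$

It remains to note that $1-1/p=2/q$. ∎

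#### 4.6.3 Proof of Lemma 3

We normalize by a regularized covariance operator, as in Caponnetto and De Vito (2007). Let $\lambda=\theta_m$ and $K_\lambda=K+\lambda I$, and put

$$U=\|K_\lambda^{-1/2}X\|^2=\sum_j\frac{\theta_j}{\theta_j+\lambda}\xi_j^2,\qquad\Delta=K_\lambda^{-1/2}(\hat K-K)K_\lambda^{-1/2}.$$

By (5) and Minkowski's inequality, $\|U\|_{r/2}\le C_0m$. Since $r\ge4$, we have $\mathbb E\|\Delta\|_{HS}^2\le\mathbb EU^2/N\le Cm^2/N$.

Take $T=C_1m^\eta$ with $C_1$ so large that $\mathbb E\,U1\{U>T\}\le1/16$. For finite $r$ this is possible because the expectation is at most $T^{1-r/2}(C_0m)^{r/2}$ and $\eta(r/2-1)=r/2$. For $r=\infty$, take $C_1=C_0$. Define

$$\Omega_m=\Big\{\|\Delta\|\le\frac14,\quad\frac1N\sum_iU_i1\{U_i>T\}\le\frac18\Big\}.$$

Chebyshev's inequality gives $\mathbb P(\Omega_m^c)\le Cm^2/N$.

*Eigenvalues and leverages.* On $\Omega_m$,

$$\tfrac34K_\lambda\le\hat K+\lambda I\le\tfrac54K_\lambda. \tag{16}$$

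The min-max principle gives $\lambda/2\le\hat\theta_m\le3\lambda/2$. For $j\le m$ we then have $\hat\theta_j+\lambda\le3\hat\theta_j$, so that

$$\ell_i\le3\langle(\hat K+\lambda I)^{-1}X_i,X_i\rangle\le4U_i .$$

It follows that $N^{-1}\sum_i\ell_i1\{\ell_i>4T\}\le1/2$. Hence $\tau_m\le4T$, and $\ell_i\le4\min(U_i,T)$ for $i\in\mathcal I$.

*Proof of (9).* Every index with $\theta_j<3\lambda$ satisfies $j\ge cm$. By (6), the part of $b$ carried by these indices has squared norm at most $Cm^{1-2\beta}$.

Now let $\theta_j\ge3\lambda$, so that $j\le m$, and work on $\Omega_m$. We have

$$\hat Q_m(\hat K-K)\phi_j=(\hat K-\theta_jI)\hat Q_m\phi_j,$$

and $\hat K\le(3\lambda/2)I\le(\theta_j/2)I$ on the range of $\hat Q_m$. Also $\|\hat Q_mK_\lambda^{1/2}\|^2=\|\hat Q_mK_\lambda\hat Q_m\|\le4\lambda$ by (16). Therefore

$$\|\hat Q_m\phi_j\|\le4\theta_j^{-1}\lambda^{1/2}\,\|K_\lambda^{-1/2}(\hat K-K)\phi_j\| .$$

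The last norm has second moment at most $\theta_j\mathbb E(U\xi_j^2)/N\le C\theta_jm/N$. Thus

$$\big(\mathbb E\,1_{\Omega_m}\|\hat Q_m\phi_j\|^2\big)^{1/2}\le CN^{-1/2}m^{(1-\alpha)/2}j^{\alpha/2}.$$

Applying (6) and the Cauchy–Schwarz inequality on dyadic blocks, and using $\alpha>1$, we get

$$\sum_{j\le m}|b_j|j^{\alpha/2}\le C\sum_{\nu\ge0:\,2^\nu\le m}2^{\nu(\alpha-1)/2}\,2^{\nu(3/2-\beta)}\le Cm^{(\alpha-1)/2}\max(1,m^{3/2-\beta}).$$

Minkowski's inequality now bounds the left side of (9) by

$$Cm^{1-2\beta}+CN^{-1}\max(1,m^{3-2\beta}).$$

Since $m^2\le N$, this proves (9).

*Proof of (10).* By Lemma 2 and Hölder's inequality,

$$\mathbb E\,1_{\Omega_m}\|\zeta_m\|^2\le\frac{Cm^\alpha}{N}\,\|\bar s^2\|_{q/2}\,\|\Lambda1_{\Omega_m}\|_p\le\frac{Cm^\alpha}{N}\,\|\min(U,T)\|_p .$$

If $\kappa\le1$, then $p\le r/2$ and the last norm is at most $C_0m$. If $\kappa>1$, then $r$ is finite and $p>r/2$, and the norm is at most

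$$T^{1-r/(2p)}(C_0m)^{r/(2p)}=Cm^{\eta(1-1/p)}=Cm^\kappa .$$

In both cases $\mathbb E\,1_{\Omega_m}\|\zeta_m\|^2\le Cm^{\alpha+\gamma}/N$. Together with (9) and the first claim of Lemma 2, this gives (10). ∎

#### 4.6.4 Proof of Lemma 4

Let $t=25v$ and $\psi(x)=\min\{1,(x/t-1)_+\}$. This function is $1/t$-Lipschitz, vanishes at zero, and satisfies $1\{x\ge2t\}\le\psi(x)\le x^2/t^2$. Put

$$F=\sup_{\|f\|\le1}\frac1k\sum_g\psi(\langle V_g,f\rangle).$$

Let $\epsilon_g$ be independent symmetric signs. Symmetrization and the contraction principle (Boucheron, Lugosi and Massart, 2013, Chapter 11) give

$$\mathbb EF\le\frac{v^2}{t^2}+\frac2t\,\mathbb E\Big\|\frac1k\sum_g\epsilon_gV_g\Big\|\le\frac1{625}+\frac2{25}<\frac1{10}.$$

Changing one $V_g$ changes $F$ by at most $1/k$. The bounded differences inequality then yields $\mathbb P(F>1/5)\le e^{-k/50}$. ∎
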